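# The Price of Adversarial Data in Smooth Prediction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the minimax regret against an adversary with the minimax regret against i.i.d. data. The losses are smooth and exp-concave, the comparison vectors are interior, and the problem stays fixed as the number of trials grows. Our main result concerns regular generalized linear regression with $m$ outputs and an input set closed under scaling by $[-1,1]$. The ratio of the two regrets converges to a limit of at most $m$, however many parameters there are, and $m$ is best possible even for squared error. With one output, therefore, an adversary costs nothing to first order. For arbitrary regular losses in $d$ dimensions the largest ratio lies between $(d+1)/2$ and $d-1+1/d$, so it is exactly $3/2$ in the plane. The proofs rest on asymptotically exact formulas for both regrets, valid even when individual losses have singular Hessians. One algorithm, MAP with Bayesian restarts, attains both.

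## 1 The inference problem

A learner and an opponent play for $T$ trials. On trial $t$ the learner picks $w_t$ from a compact convex set $\mathcal W\subset\mathbb R^d$. The opponent then reveals a loss $l_t$ from a family $\mathcal L$ of convex functions. The regret against $u$ is $\sum_t(l_t(w_t)-l_t(u))$. By convexity it is enough to consider deterministic learners.

For a comparison class $\mathcal U\subset\mathcal W$, the worst-case and average-case minimax regrets are

$$R_T=\inf_{\rm learner}\ \sup_{u\in\mathcal U}\ \sup_{l_1,\dots,l_T}\text{regret},\qquad \bar R_T=\inf_{\rm learner}\ \sup_{u\in\mathcal U}\ \sup_P\ E_P\,\text{regret}.$$

In the second definition the losses are drawn independently from an unknown, finitely supported distribution $P$ on $\mathcal L$.

Gordon [Gor99] analyzed this game through the MAP algorithm, which minimizes a prior loss plus all losses seen so far. He found his worst-case bounds unexpectedly close to average-case ones such as the Cramér–Rao bound. For one version of gradient descent he computed a gap of about two. Those comparisons concern particular algorithms. We ask how large the gap is between the best algorithms, and we call $\lim R_T/\bar R_T$ the *price* of the problem.

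Under the regularity conditions of Section 2 we prove three things.

- The price exists. Each regret is asymptotic to an explicit multiple of $\ln T$, and one algorithm attains both (Theorems 1 and 2).
- For regression with $m$ outputs and an input set closed under scaling by $[-1,1]$, the supremum of the price is exactly $m$ (Theorems 3 and 4).
- Over all regular problems in dimension $d$, the supremum lies in $[\frac{d+1}2,\ d-1+\frac1d]$ (Theorem 5). We do not determine it for $d\ge3$.

Logarithmic regret for exp-concave losses is proved in [HAK07]. Exact leading constants are known for quadratic games [TW00, ABRT08] and for least squares when the input is shown before the prediction [Vov01]. They are also known for universal coding, where the worst and average cases agree to first order [CB94, Ris96, TB24]. Our average-case constant is the familiar one for misspecified likelihoods [Whi82]; its role in cumulative regret is studied for one-parameter exponential families in [GdR05, GK10]. Minimax duality relates the two settings in general [AABR09], but does not give their ratio. Our results concern large $T$, and short horizons can behave quite differently [HKL14].

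Section 2 defines the two constants and Section 3 describes the plan. Sections 4 and 5 prove the regret formulas. Sections 6 and 7 compare them.

## 2 Information and noise

We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm of a matrix. We also write $H[a]=\|a\|_H^2=a^{\rm T}Ha$.

A *mixture* $P$ is a finite nonnegative combination of losses. We regard it both as a set of weights $P_l$, with total mass $|P|$, and as the function $\sum_lP_l\,l$.

The family $\mathcal L$ is *regular* on an open set $\Omega\subset\mathcal W$ if its members are three times continuously differentiable and the following hold for some $K\ge1$, all $l\in\mathcal L$, $w\in\mathcal W$, $u,v\in\Omega$ and $a,b\in\mathbb R^d$.

- **(R1)** $l''(w)\preceq KI$ and $l'(w)l'(w)^{\rm T}\preceq Kl''(w)$.
- **(R2)** $|l'''(w)[a,b,b]|\le K|a|\,l''(w)[b]$.
- **(R3)** Some mixture $Q$ has $Q'(u)=a$ and $|Q|\le K|a|$.
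- **(R4)** Some mixture $Q$ has $Q'(u)=l'(v)-l'(u)$, $|Q|\le K|u-v|$ and $Q''(u)\preceq K|u-v|\,l''(u)$.

Condition (R1) makes $e^{-l/K}$ concave, and (R2) is generalized self-concordance [Bac10]. The last two conditions say that the opponent can push the minimizer in any direction. By linearity (R4) extends from losses to mixtures $P$, with $|Q|\le K|u-v||P|$. For uniformly strongly convex losses it follows from (R1) and (R3) after enlarging $K$. Section 6 verifies all four conditions for regression.

Throughout, $\mathcal L$ is regular and $\mathcal U$ is a nonempty open set whose closure lies in $\Omega$. The letter $C$ and the $O(\cdot)$ notation hide constants that depend on the problem but not on $T$, $u$ or the loss sequence.

Integrating (R2) along a segment gives

$$l''(v)\preceq e^{K|v-w|}\,l''(w).\tag1$$

By Cauchy–Schwarz, $e=l'(v)-l'(w)$ then satisfies $ee^{\rm T}\preceq C\|v-w\|^2_{l''(w)}l''(w)$. With (R1) this yields

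$$\pm\big(Y-l'(w)l'(w)^{\rm T}\big)\preceq C\|v-w\|_{l''(w)}\,l''(w),\tag2$$

where $Y$ is either $l'(v)l'(v)^{\rm T}$ or the symmetric part of $l'(v)l'(w)^{\rm T}$.

Fix $u\in\Omega$. The *information* and *noise* of a mixture are

$$H_P=P''(u),\qquad S_P=\sum_lP_l\,l'(u)l'(u)^{\rm T}.$$

The mixture is *balanced* if $P'(u)=0$. A *schedule* is a finite sequence of balanced mixtures. If their information and noise are $(H_j,S_j)$ for $j=1,\dots,n$, the *value* of the schedule is

$$\sum_{j=1}^n\operatorname{tr}(A_j^{-1}S_j),\qquad\text{where } A_j=I+H_1+\dots+H_j.$$

Splitting a mixture into proportional pieces cannot lower the value. As the pieces shrink, the value tends to the integral $\int\operatorname{tr}(A^{-1}S)\,ds$ along the piecewise linear path with $dA/ds=H$.

Our two constants are

$$\sigma(u)=\sup_{P\text{ balanced}}\operatorname{tr}\big((I+H_P)^{-1}S_P\big),\qquad \kappa(u)=\sup_{\text{schedules},\,A_n\ne I}\frac{\text{value}}{\ln\|A_n\|}.$$

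Rescaling $P$ shows that $I$ may be replaced by $\epsilon I$ in the definition of $\sigma$, for any $\epsilon>0$. By (R3) and (R1) there is a balanced mixture with positive definite noise and information. Adding a small multiple of it shows that $\sigma(u)$ is also the supremum of $\operatorname{tr}(H_P^{-1}S_P)$ over balanced $P$ with $H_P$ invertible. In particular $\sigma(u)>0$.

**Lemma 1** *Let $H_j\succeq0$ and $A_j=I+H_1+\dots+H_j$. If $\psi\ge0$ is continuous and nonincreasing, then*
$$\sum_j\operatorname{tr}(\psi(A_j)H_j)\le d\int_1^{\|A_n\|}\psi.$$

PROOF: The function $\Psi(x)=\int_1^x\psi$ is concave, so $\operatorname{tr}\Psi(A)$ is concave in $A$. Hence the $j$th term is at most $\operatorname{tr}\Psi(A_j)-\operatorname{tr}\Psi(A_{j-1})$. Sum over $j$. □

Taking $\psi=1/x$ gives $\sum_j\operatorname{tr}(A_j^{-1}H_j)\le d\ln\|A_n\|$. Taking $\psi=1/x-1/(x+\Lambda)$ shows that extra prior information matters little: if $0\preceq S_j\preceq CH_j$, then

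$$\sum_j\operatorname{tr}(A_j^{-1}S_j)\le\sum_j\operatorname{tr}\big((A_j+\Lambda I)^{-1}S_j\big)+Cd\ln(1+\Lambda).\tag3$$

**Lemma 2** *The functions $\sigma$ and $\kappa$ are continuous on $\Omega$, and $\sigma\le\kappa\le Kd$. If $c<\kappa(u)$, then for all large $T$ some schedule at $u$ has total mass $T$ and value at least $c\ln T$.*

PROOF: Lemma 1 and (R1) give $\kappa\le Kd$. Repeating one balanced mixture $n$ times, with $H_P$ invertible, gives value $(\operatorname{tr}(H_P^{-1}S_P)+o(1))\ln n$. So $\sigma\le\kappa$.

For continuity, let $P$ be balanced at $v$, with information $H$ and noise $S$ there. Put $\delta=|u-v|$ and $\beta=(1+K\delta)e^{K\delta}$. With $Q$ from (R4), the mixture $(P+Q)/\beta$ is balanced at $u$. By (1) and (2), its information at $u$ is at most $H$ and its noise is at least $(S-C\delta H)/\beta$. Applying this to every mixture in a schedule gives $\kappa(u)\ge(\kappa(v)-C\delta)/\beta$. The same argument works for $\sigma$, and we may exchange $u$ and $v$.

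For the last claim, take a schedule with $\tau=\|A_n\|>1$ and value greater than $c\ln\tau$. Concatenate $k$ copies scaled by $1,\tau,\dots,\tau^{k-1}$. In the copy scaled by $\tau^i$, the accumulated matrices are at most $\tau^iA_j$. Each copy therefore contributes at least the original value, and the total mass is $O(\tau^k)$. Choose the largest $k$ for which the mass is at most $T$, and pad with a balanced mixture. □

## 3 Proof strategy

The constant $\sigma$ describes an opponent who commits to one mixture. The constant $\kappa$ describes one who varies the mixture over time, placing noise in directions where little information has yet accumulated.

We first show that varying the mixture is the opponent's only additional power. If its losses are far from balanced on some interval, a learner that can restart gains enough there to cancel all its regret. Otherwise the loss sequence is nearly a schedule, and the regret of MAP is at most about half its value. We then convert any schedule into a randomized opponent to get the matching lower bound.

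What remains is the matrix problem of comparing $\kappa$ with $\sigma$. For regression we solve it with a greedy chain of subspaces in one direction and a basis exchange argument in the other.

## 4 General regret bounds

### 4.1 Restarts

We use MAP with the prior loss $l_0(w)=\frac12|w|^2$. To *restart* MAP is to discard all the losses it has observed.

RESTARTING MAP ALGORITHM: Put a prior on restart patterns by restarting before each trial $t\ge2$ independently with probability $1/t^2$. Weight each pattern by its prior probability times $\exp(-\text{its loss so far}/K)$. Predict the weighted average of the patterns' predictions.

Only the latest restart affects a prediction, so trial $t$ requires $t$ copies of MAP. The algorithm needs to know only $K$ and $\mathcal W$. Mixtures of this kind were designed for changing environments [Wil96, HS09]; here they serve to obtain the exact constant against a fixed $u$.

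Since $e^{-l/K}$ is concave, on trial $t$ the total weight is multiplied by at most $e^{-l_t(w_t)/K}$. A pattern with $k$ restarts up to time $T$ has prior probability at least $\frac12T^{-2k}$. So for every such pattern,

$$\text{our loss}\le\text{the pattern's loss}+K\ln(2T^{2k}).\tag4$$

### 4.2 One-step regret

Consider MAP without restarts. Write $L_t=\sum_{i=0}^{t-1}l_i$ and let $\theta_t$ minimize $L_t$ over $\mathcal W$. For a comparison vector $u$, put

$$\gamma_t=l_t'(\theta_t),\quad g_t=l_t'(u),\quad H_t=l_t''(u),\quad A_t=I+H_1+\dots+H_t.$$

The telescoping argument of [Gor99] bounds the regret by $l_0(u)+\sum_t\Delta_t$, where $\Delta_t=L_{t+1}(\theta_t)-L_{t+1}(\theta_{t+1})$.

Let $e=\theta_{t+1}-\theta_t$ and $B_t=2\int_0^1(1-s)L_{t+1}''(\theta_t+se)\,ds$. Optimality of $\theta_t$ gives $L_t'(\theta_t)\cdot e\ge0$, so by Taylor's formula

$$\Delta_t\le-\gamma_t\cdot e-\tfrac12B_t[e]\le\tfrac12B_t^{-1}[\gamma_t].\tag5$$

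By (1) and (R1), $A_t/C\preceq B_t\preceq CA_t$ and $\gamma_t\gamma_t^{\rm T}\preceq CH_t$. Lemma 1 now shows that MAP has regret at most $C\ln T$ against every point of $\mathcal W$.

From here on fix $u\in\mathcal U$, take $T$ large, and set

$$\delta=1/\ln T,\qquad\Lambda=\ln^5T,\qquad\tilde A_t=A_t+\Lambda I.$$

Call an interval of trials *calm* if the loss of $u$ on it exceeds the best loss in $\mathcal W$ by at most $M\ln T$.

Suppose that some interval is not calm. Restart at its beginning and just after its end. By (4) and the crude bound on MAP, our regret against $u$ is at most $(3C-M)\ln T+K\ln(2T^4)$. We fix the constant $M$ large enough to make this negative.

**Lemma 3** *If every interval is calm, then the regret of restarting MAP against $u$ is at most*
$$\tfrac12\sum_t\tilde A_t^{-1}[g_t]+O(\ln\ln T).$$

PROOF: By (4) with $k=0$, it suffices to bound the sum of (5).

Calmness of $[1,t]$ gives $L_{t+1}(u)-L_{t+1}(\theta_{t+1})\le C\ln T$. By optimality and (1), $A_t[\theta_{t+1}-u]\le C\ln T$. Since $A_t\preceq(1+K)A_{t-1}$, a bound of the same form holds for $A_t[w-u]$ at every $w$ between $\theta_t$ and $\theta_{t+1}$.

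Condition (R2) implies $|L_{t+1}'''[a,b,c]|\le C|a|\,\|b\|_{A_t}\|c\|_{A_t}$ throughout $\mathcal W$. The third derivative is symmetric, so we may take $c=w-u$ and integrate from $u$ to $w$. Averaging over $w$ gives

$$|a^{\rm T}(B_t-A_t)b|\le C\sqrt{\ln T}\,|a|\,\|b\|_{A_t}.$$

Thus $F=A_t^{-1/2}B_tA_t^{-1/2}-I$ satisfies $F^2\preceq C(\ln T)A_t^{-1}$. The square root is operator monotone, so $|F|=(F^2)^{1/2}\preceq C\sqrt{\ln T}A_t^{-1/2}$. Because $B_t$ and $A_t$ are comparable, we also have $|F|\preceq CI$ and $(I+F)^{-1}\preceq I+C|F|$.

Split a vector according to whether the eigenvalues of $A_t$ are below or above $\ln T$. This combines the two bounds on $|F|$ at the cost of a factor of two, and gives

$$B_t^{-1}\preceq A_t^{-1}+C\psi(A_t),\qquad\psi(x)=x^{-1}\min\{1,\sqrt{(\ln T)/x}\}.$$

By Lemma 1 and (3), $\sum_tB_t^{-1}[\gamma_t]\le\sum_t\tilde A_t^{-1}[\gamma_t]+O(\ln\ln T)$.

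It remains to replace $\gamma_t$ by $g_t$. Let $\tau_t=\operatorname{tr}(A_t^{-1}H_t)$. Then $H_t\preceq\tau_tA_t$, so $\|\theta_t-u\|_{H_t}\le C\sqrt{\tau_t\ln T}$. Also $\operatorname{tr}(\tilde A_t^{-1}H_t)\le\min\{\tau_t,dK/\Lambda\}\le C\sqrt{\tau_t/\Lambda}$. By (2), the replacement costs at most $C\sqrt{(\ln T)/\Lambda}\sum_t\tau_t=O(1)$. □

### 4.3 The bound

**Lemma 4** *For every calm interval $J$ there is a mixture balanced at $u$ whose noise is at least $\sum_{t\in J}g_tg_t^{\rm T}$ and whose information is at most $(1+K\delta)\sum_{t\in J}H_t+C(\ln^2T)I$.*

PROOF: Let $P=\sum_{t\in J}l_t$, and let $v$ minimize $P$ on the closed ball of radius $\delta$ about $u$. Either $P'(v)=0$, or $v$ is on the boundary and $P'(v)$ points toward $u$. In both cases convexity gives $P(u)\ge P(v)+\delta|P'(v)|$. Calmness then gives $|P'(v)|\le M\ln^2T$.

Add to $P$ the mixture from (R4), which changes the gradient at $u$ to $P'(v)$. Then add a mixture from (R3) to cancel this gradient. The additions can only increase the noise, and their information is bounded as claimed. □

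**Theorem 1** *For a regular family, and uniformly over $u\in\mathcal U$, the regret of restarting MAP on every loss sequence is at most*
$$\tfrac12\kappa(u)\ln T+O(\ln\ln T).$$
*If the losses are i.i.d., or merely exchangeable, its expected regret is at most*
$$\tfrac12\sigma(u)\ln T+O(\ln\ln T).$$

PROOF: For the first bound we may assume that every interval is calm. Divide the trials into epochs. An epoch starting at $s$ ends at the first $t$ for which $\operatorname{tr}(\tilde A_{s-1}^{-1}(H_s+\dots+H_t))\ge\delta$, or at $T$.

This trace is at most $\delta+dK/\Lambda\le2\delta$, so $\tilde A_t$ changes by a factor of at most $1+2\delta$ within an epoch. Each complete epoch raises $\ln\det\tilde A_t$ by at least $\ln(1+\delta)$. Hence there are $O(\ln^2T)$ epochs.

Lemma 4 turns the epochs into a schedule, adding only $O(\ln^4T)I$ through its second term. So for every $t$ in epoch $j$, the accumulated matrix $\hat A_j$ of the schedule satisfies $\hat A_j\preceq(1+C\delta)\tilde A_t$. Therefore

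$$\sum_t\tilde A_t^{-1}[g_t]\le(1+C\delta)\cdot\text{value}\le(1+C\delta)\,\kappa(u)\ln(CT).$$

Lemma 3 gives the first bound.

For the second we symmetrize, as in leave-one-out arguments [HLW94]. Let $\chi_t$ be the indicator that $[1,t]$ is calm. Whether or not all intervals are calm, the regret is at most $\frac12\sum_t\chi_t\tilde A_t^{-1}[g_t]+O(\ln\ln T)$. Both $\chi_t$ and $\tilde A_t$ are symmetric in the first $t$ losses, so

$$E\,\chi_t\tilde A_t^{-1}[g_t]=\frac1tE\,\chi_t\operatorname{tr}\Big(\tilde A_t^{-1}\sum_{s\le t}g_sg_s^{\rm T}\Big)\le\frac{(1+K\delta)\sigma(u)}t.$$

The inequality is Lemma 4 applied to $[1,t]$. Sum over $t$. □

### 4.4 An example

The restarts cannot be dropped. Take $\mathcal W=[-1,1]$ and the losses $\frac12(w-z)^2$ with $z=\pm1$. Every balanced mixture has $S=(1-u^2)H$, so $\kappa(u)=1-u^2$ for $|u|<1$.

Plain MAP has $\Delta_t=(z_t-\theta_t)^2/(2t+2)$. The opponent can alternate signs for a constant fraction of the trials and then steer the mean to $u$. This forces regret $\frac12\ln T-O(1)$ against $u$.

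Gordon [Gor99, Section 6.2] explains his global measure of information by the opponent's ability to move the estimate into unfavorable regions. Theorem 1 shows that, with restarts, only the losses' behavior at $u$ affects the leading term.

## 5 Lower bounds

**Theorem 2** *For a regular family,*
$$\lim_{T\to\infty}\frac{R_T}{\ln T}=\frac12\sup_{\mathcal U}\kappa,\qquad\lim_{T\to\infty}\frac{\bar R_T}{\ln T}=\frac12\sup_{\mathcal U}\sigma.$$

Theorem 1 gives the upper bounds. For the lower bounds, fix $u\in\mathcal U$.

### 5.1 The worst case

Our opponent makes the best prediction follow a martingale, an idea used for quadratic losses in [TW00, AABR09]. Keep $\delta$ and $\Lambda$ as above, and let $c<\kappa(u)$.

Cut the schedule from Lemma 2 into $T$ consecutive blocks of mass one. Merge each block into a single balanced mixture $P_t$, with information $H_t$ and noise $S_t$. Put $\tilde A_t=(1+\Lambda)I+\sum_{s\le t}H_s$. A block has information at most $KI$, so (3), applied with $\Lambda+K$, gives

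$$V:=\sum_t\operatorname{tr}(\tilde A_t^{-1}S_t)\ge c\ln T-O(\ln\ln T).$$

Lemma 1 also gives $V=O(\ln T)$.

The opponent maintains a walk $\theta_{t+1}=\theta_t-\xi_t$ with $\theta_1=u$. Let $v_t=\theta_t$ if $|\theta_t-u|\le\delta$, and $v_t=u$ otherwise. By (R4) there is a mixture $Q_t$ of mass at most $K\delta$ such that

$$\hat P_t=(P_t+Q_t)/(1+|Q_t|)$$

is balanced at $v_t$. Its weights are at least those of $(1-K\delta)P_t$, and $\hat P_t''(u)\preceq(1+C\delta)H_t$ by (1).

The opponent draws $l_t$ from $\hat P_t$ as follows. With probability $1-K\delta$ it draws from $P_t$ and sets $\xi_t=\tilde A_t^{-1}l_t'(u)$. Otherwise it draws from the remaining weights and sets $\xi_t=0$. Thus $\xi_t$ has mean zero and is independent of the past.

We have $|\xi_t|\le K/\Lambda$. Lemma 1 with $\psi=(x+\Lambda)^{-2}$ gives $\sum_tE|\xi_t|^2\le Kd/\Lambda$. By Bernstein's inequality, the walk stays within $\delta$ of $u$ except with probability $CTe^{-\delta^2\Lambda/C}$. This is smaller than any power of $1/T$. All quantities below are polynomially bounded in $T$, so the exceptional event contributes $o(1)$.

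Since $v_t$ minimizes $\hat P_t$, any learner's expected regret against $v_{T+1}\in\mathcal U$ is at least $E\sum_t(l_t(v_t)-l_t(v_{T+1}))$. Write $D_t=\sum_{s\ge t}\xi_s$. By Taylor's formula and (1), this is at least

$$\sum_tE\,l_t'(v_t)\cdot D_t-\tfrac12e^{K\delta}\sum_tE\,l_t''(u)[D_t]-o(1).$$

In the first sum only the term $\xi_t$ of $D_t$ contributes. By (2) and Lemma 1, that sum is at least $(1-K\delta)V-C\delta\ln T=V-O(1)$.

In the second sum the cross terms vanish, leaving at most

$$K\sum_tE|\xi_t|^2+(1+C\delta)\sum_s\operatorname{tr}\Big(\sum_{t<s}H_t\,\tilde A_s^{-1}S_s\tilde A_s^{-1}\Big)\le V+O(1).$$

The expected regret is therefore at least $V/2-O(1)$, and some realization attains this much. Let $c$ increase to $\kappa(u)$.

### 5.2 The average case

This part is the classical local argument. We use the van Trees inequality [GL95]. Suppose a scalar parameter $a$ has a smooth prior density that vanishes at the ends of an interval and has finite Fisher information $J$. Then any estimate of a smooth function $\phi(a)$, from $n$ samples of a smooth model with Fisher information $\mathcal I(a)$, has Bayes squared error at least $(E\phi')^2/(nE\mathcal I+J)$.

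Take a balanced $P$ of mass one, with invertible information $H$ and noise $S$ of rank $k\ge1$. Choose $G$ with $G^{\rm T}SG=I_k$. For small $a\in\mathbb R^k$, let $P_a$ have weights $P_l(1+a\cdot G^{\rm T}l'(u))$. These are probability distributions, with Fisher information $I_k$ at $a=0$.

By the implicit function theorem, the minimizer $u(a)$ of $P_a$ is smooth and $u'(0)=-H^{-1}SG$. The squared singular values of $H^{1/2}u'(0)$ therefore sum to $\operatorname{tr}(H^{-1}S)$. Choose orthonormal coordinates for $a$ and for $H^{1/2}u(a)$ that make this matrix diagonal.

Fix $\epsilon>0$. By continuity and convexity there is an $r>0$ such that, for all small $a$ and all $w\in\mathcal W$,

$$P_a(w)-P_a(u(a))\ge\tfrac{1-\epsilon}2\min\{H[w-u(a)],r^2\}.$$

Put a smooth product prior on a cube about $0$, so small that $u(a)\in\mathcal U$ and $\|u(a)-u\|_H\le r/2$ on it. Let $\bar w$ be the $H$-projection of $w$ onto the $H$-ball of radius $r/2$ about $u$. The minimum above is then at least $H[\bar w-u(a)]$.

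Apply van Trees to each of the $k$ coordinates, conditioning on the other coordinates of $a$. If the cube is small enough, the expected regret on trial $t$ is at least

$$\frac{(1-\epsilon)^2\operatorname{tr}(H^{-1}S)}{2(t+J)}.$$

Sum over $t$, let $\epsilon\to0$, and take the supremum over $P$ and $u$. This completes the proof of Theorem 2. □

## 6 Regression problems

In a regression problem with $m$ outputs, the losses are

$$l(w)=\ell(Xw,y),\qquad X\in\mathcal X\subset\mathbb R^{m\times d},\quad y\in\mathcal Y.$$

As in [Gor99], the learner chooses $w_t$ before seeing $X_t$. We call the problem *standard* if the following hold.

- The set $\mathcal X$ is bounded and closed under multiplication by scalars in $[-1,1]$, and the rows of its members span $\mathbb R^d$.
- On a ball about $0$ containing every $Xw$, the function $\ell(\cdot,y)$ has three bounded continuous derivatives and its Hessian is bounded below by a positive multiple of $I$. These bounds are uniform in $y$.
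- The gradients $\ell'(0,y)$ for $y\in\mathcal Y$ span $\mathbb R^m$.

Any norm ball satisfies the first condition. With bounded targets, the second holds for squared error, logistic loss, and the matching loss of any smooth link with positive definite derivative. The matrix-parameter model of [Gor99, Section 8.3] is the case $X=x^{\rm T}\otimes I_m$.

### 6.1 Regularity

**Lemma 5** *A standard regression problem is regular on the interior of $\mathcal W$. Moreover, $\operatorname{tr}((\epsilon I+H_P)^{-1}S_P)\le\sigma(u)$ for every $\epsilon>0$ and every mixture $P$, balanced or not.*

PROOF: Conditions (R1) and (R2) follow from the chain rule.

Choose $y_1,\dots,y_m$ so that the vectors $\ell'(0,y_i)$ form a basis. For all small $\eta>0$, the convex hull of the $2m$ vectors $\pm\ell'(\pm\eta Xu,y_i)$, with matching signs, contains a fixed ball about $0$. So for any $b\in\mathbb R^m$, some mixture $Q$ of the examples $(\pm\eta X,y_i)$ has

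$$Q'(u)=X^{\rm T}b,\qquad|Q|\le C|b|/\eta,\qquad Q''(u)\preceq C\eta|b|\,X^{\rm T}X.$$

With $\eta$ fixed, this gives (R4) by taking $b=\ell'(Xv,y)-\ell'(Xu,y)$. It gives (R3) by using finitely many inputs whose rows span $\mathbb R^d$.

Letting $\eta\to0$ instead, we can balance any mixture while adding arbitrarily little information and removing no noise. This proves the last claim. □

### 6.2 The price is at most the number of outputs

**Theorem 3** *In a standard regression problem with $m$ outputs, $\sigma(u)\le\kappa(u)\le m\,\sigma(u)$ at every interior point $u$. Consequently*
$$1\le\lim_{T\to\infty}R_T/\bar R_T\le m.$$

PROOF: Fix a schedule. Only finitely many losses $l$ occur in it. Each has information $H_l$ of rank at most $m$, and noise $S_l\preceq KH_l$.

We build subspaces $\mathbb R^d=E_0\supset E_1\supset\dots\supset E_k$. Given $E_i$, choose one of these losses, $l(i)$, and a vector $f_i\in E_i$ to maximize $S_l[f]$ subject to $H_l[f]=1$. Call the maximum $r_i$, and put $E_{i+1}=E_i\cap\ker H_{l(i)}$. Stop at the first $k$ for which every $H_l$ vanishes on $E_k$, and set $r_k=0$.

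Each step lowers the dimension by at least $1$ and at most $m$. By construction, every mixture in the schedule satisfies

$$S[f]\le r_iH[f]\qquad\text{for all }f\in E_i.\tag6$$

We first show that $\sum_ir_i\le\sigma(u)$. Let $P=\sum_{i<k}\epsilon^{2i}\,l(i)$ and $B=H_P+\epsilon^{2k}I$. Let $F$ be the matrix with columns $\epsilon^{-i}f_i$ for $i<k$. Since $H_{l(p)}f_i=0$ whenever $p<i$, we have $F^{\rm T}BF\to I$ as $\epsilon\to0$. Now $B^{-1}\succeq F(F^{\rm T}BF)^{-1}F^{\rm T}$, so Lemma 5 gives

$$\sigma(u)\ge\operatorname{tr}(B^{-1}S_P)\ge(1-o(1))\sum_iS_P[\epsilon^{-i}f_i]\ge(1-o(1))\sum_ir_i.$$

Next we bound the value of the schedule in its integral form. Choose an orthonormal basis $b_1,\dots,b_d$ such that each $E_i$ is spanned by an initial segment. Let $i(p)$ be the largest $i$ with $b_p\in E_i$.

Let $q_p(s)$ minimize $A(s)[q]$ over $q\in b_p+\operatorname{span}(b_1,\dots,b_{p-1})$, and let $\alpha_p(s)$ be the minimum. These are the Gram–Schmidt vectors for $A(s)$, so

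$$A^{-1}=\sum_p\frac{q_pq_p^{\rm T}}{\alpha_p},\qquad\frac{d\alpha_p}{ds}=H[q_p],\qquad\alpha_p(0)=1,\qquad\alpha_p\le\|A\|.$$

Since $q_p\in E_{i(p)}$, inequality (6) gives

$$\text{value}\le\int\sum_p\frac{S[q_p]}{\alpha_p}\,ds\le\sum_pr_{i(p)}\ln\|A_n\|\le m\sum_ir_i\,\ln\|A_n\|.$$

Hence $\kappa(u)\le m\sigma(u)$. Lemma 2 and Theorem 2 give the rest. □

For $m=1$ the proof also identifies the common constant:

$$\kappa(u)=\sigma(u)=\sup\sum_{i=1}^d\frac{\ell'(x_i\cdot u,y_i)^2}{\ell''(x_i\cdot u,y_i)},$$

where the supremum is over $d$ examples with linearly independent inputs. Indeed, the greedy step selects independent inputs, and for any such $d$ examples the sum equals $\operatorname{tr}(H^{-1}S)$.

### 6.3 Multidimensional outputs

To attain the factor $m$ we use one noisy output and $m-1$ nearly noiseless ones. Presented in the right order, the noisy output causes regret in all $d$ directions. In any fixed mixture, almost every direction it affects comes with $m-1$ directions used up by the other outputs.

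**Theorem 4** *For every $m\ge2$ and $c<m$, there is a standard regression problem with $m$ outputs and squared error whose price exceeds $c$. Its comparison class is a ball about the origin.*

PROOF: Fix integers $d$ and $N$. Let $\rho$ be a large integer and $\epsilon$ a small positive number. Choose algebraically independent numbers $c_{tij}\in(0,1)$. In this proof, asymptotic notation refers to $\rho\to\infty$ with $d,m,N$ and the $c_{tij}$ fixed.

For $t=1,\dots,d$, define $X_t\in\mathbb R^{m\times d}$ as follows. Its first row is the coordinate vector $e_t$. For $i\ge2$,

$$(X_t)_{ij}=\begin{cases}c_{tij}\,\rho&j<t\\c_{tij}\,\rho^{-N}&j\ge t.\end{cases}$$

Take $\ell(p,y)=\frac12|p-y|^2$, let $\mathcal W$ be the unit ball, and put

$$\mathcal X=\{aX_t:|a|\le1,\ 1\le t\le d\},\qquad\mathcal Y=\{\pm e_1,\pm\epsilon e_2,\dots,\pm\epsilon e_m\}\subset\mathbb R^m.$$

This problem is standard. We evaluate both constants at $u=0$.

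*The worst case.* The equal mixture of $(X_t,e_1)$ and $(X_t,-e_1)$ is balanced. It has information $X_t^{\rm T}X_t$ and noise $e_te_t^{\rm T}$. For $t=1,\dots,d$ in order, repeat it $\rho^{2N}$ times.

After $n$ steps of phase $t$ we have $A_{tt}\le1+dm+n$. Since $(A^{-1})_{tt}\ge1/A_{tt}$, each phase contributes at least $2N\ln\rho-O(1)$ to the value. The final matrix has norm $O(\rho^{2N+2})$. Hence

$$\kappa(0)\ge\frac{dN}{N+1}-o(1).\tag7$$

*The average case.* Any mixture has information $H=\sum_t\lambda_tX_t^{\rm T}X_t$ for some $\lambda\ge0$, and noise at most $\sum_t\lambda_te_te_t^{\rm T}+\epsilon^2H$. By continuity in the definition of $\sigma$, we may assume that all $\lambda_t>0$. We must bound $Z=\sum_t\lambda_tH^{-1}[e_t]$.

Choose a random set $B$ of $d$ of the $dm$ rows of $X_1,\dots,X_d$. Give $B$ probability proportional to $\det(B)^2$ times the product of its rows' weights, where each row of $X_t$ has weight $\lambda_t$. By the Cauchy–Binet formula, the normalizing constant is $\det H$. Differentiating with respect to the weight of a single row shows that $Z$ is the expected number of first rows in $B$.

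Each nonzero term in the expansion of $\det B$ matches rows to columns and carries a power of $\rho$. Let $\nu(B)$ be the largest exponent that occurs. Different terms are different monomials in the $c_{tij}$, so they cannot cancel. Therefore $\det(B)^2=\Theta(\rho^{2\nu(B)})$ whenever a nonzero term exists.

Call $t$ *incomplete* if $B$ contains the first row of $X_t$ but not all its rows. Suppose that $B$ has positive probability and has incomplete indices $t_1<\dots<t_{N+2}$. In a term attaining $\nu(B)$, the first row of $X_{t_i}$ is matched to column $t_i$.

Form $B'$ by replacing each of these first rows with a missing row of the same matrix. For $i\ge2$, match the new row of $X_{t_i}$ to column $t_{i-1}$, which gains $1$ in the exponent. Match the new row of $X_{t_1}$ to column $t_{N+2}$, which loses $N$. Thus $\nu(B')\ge\nu(B)+1$.

The product of the weights is the same for $B$ and $B'$. So $B$ has probability $O(\rho^{-2})$, uniformly in $\lambda$.

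Every other set of positive probability has at most $N+1$ incomplete indices, and it contains all the rows of at most $d/m$ matrices. The number of sets does not depend on $\rho$, so

$$\sigma(0)\le\frac dm+N+1+d\epsilon^2+o(1).\tag8$$

Choose $N$ large, then $d$ large, then $\epsilon$ small and $\rho$ large. By (7) and (8), $\kappa(0)/\sigma(0)>c$. By Lemma 2 and Theorem 2, the price exceeds $c$ when $\mathcal U$ is a small enough ball about $0$. □

## 7 Arbitrary regular losses

Theorem 4 lets the number of parameters grow. We now fix $d$ and drop the regression structure.

**Theorem 5** *Every regular problem in dimension $d$ has price at most $d-1+1/d$. There are finite families of strongly convex quadratic losses in dimension $d$ whose price is arbitrarily close to, or above, $(d+1)/2$. In particular, the supremum of the price is $1$ for $d=1$ and $3/2$ for $d=2$.*

PROOF: *Upper bound.* Fix $u$ and a schedule, and write $\sigma=\sigma(u)$. Replace each $H_j$ by $H_j+\epsilon I$; we let $\epsilon\to0$ at the end. Every convex combination $(H_\lambda,S_\lambda)$ of the pairs now satisfies $\operatorname{tr}(H_\lambda^{-1}S_\lambda)\le\sigma$. In particular $S_j\preceq\sigma H_j$.

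Map each $\lambda$ in the simplex to the set of $\mu$ in the simplex that maximize

$$\operatorname{tr}\big(H_\lambda^{-1}(S_\mu-\tfrac\sigma dH_\mu)\big).$$

This map has a closed graph and nonempty convex values, so by Kakutani's theorem it has a fixed point $\lambda$. There the maximum equals $\operatorname{tr}(H_\lambda^{-1}S_\lambda)-\sigma\le0$. So $\Gamma=H_\lambda^{-1}$ satisfies $\operatorname{tr}(\Gamma S_j)\le\frac\sigma d\operatorname{tr}(\Gamma H_j)$ for all $j$.

Along the schedule put $G=\Gamma/\operatorname{tr}(\Gamma A)$. Then $0\preceq G\preceq A^{-1}$, so

$$\operatorname{tr}(A^{-1}S)\le\sigma\operatorname{tr}\big((A^{-1}-G)H\big)+\tfrac\sigma d\operatorname{tr}(GH)=\sigma\,\frac{d}{ds}\Phi(A),$$

where $\Phi(A)=\ln\det A-(1-\frac1d)\ln\operatorname{tr}(\Gamma A)$. The gradient of $\Phi$ is positive semidefinite. The value is therefore at most

$$\sigma\big(\Phi(\|A_n\|I)-\Phi(I)\big)=\sigma\big(d-1+\tfrac1d\big)\ln\|A_n\|.$$

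*Lower bound.* Identify $w\in\mathbb R^d$ with a polynomial of degree less than $d$. For real $s$, define

$$H_s[w]=\int_{-\infty}^se^{r-s}w(r)^2\,dr,\qquad l_s^\pm(w)=\pm w(s)+\tfrac12H_s[w].$$

At $u=0$ both losses have information $H_s$ and noise $S_s[w]=w(s)^2$, and their equal mixture is balanced.

Let $D$ be the matrix of differentiation. Integration by parts gives $S_s=H_s+H_sD+D^{\rm T}H_s$. This relation is linear, so it holds for every mixture. Since $D$ is nilpotent, every nonzero mixture has $\operatorname{tr}(H^{-1}S)=d+2\operatorname{tr}D=d$. Hence $\sigma(0)=d$.

Now let $s$ run from $0$ to $L$, giving mass $be^s\,ds$ to the equal mixture at $s$. Put

$$J_s[w]=\int_{-\infty}^se^{r}H_r[w]\,dr=\int_{-\infty}^s(s-r)e^rw(r)^2\,dr,$$

and choose $b$ so that $bJ_0\succeq I$. Then $A(s)\preceq bJ_s$, and value accrues at a rate of at least

$$e^s\max_w\frac{w(s)^2}{J_s[w]}=\max_{\deg p<d}\frac{p(0)^2}{\int_0^\infty xe^{-x}p(x)^2\,dx}.$$

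The Laguerre polynomials $L_k^{(1)}$ are orthogonal for the weight $xe^{-x}$. Both the squared norm of $L_k^{(1)}$ and its value at $0$ equal $k+1$ [Sze75, Section 5.1]. By Cauchy–Schwarz, the maximum is $\sum_{k<d}(k+1)=d(d+1)/2$.

So the value is at least $Ld(d+1)/2$, while $\ln\|A(L)\|\le L+O(\ln L)$. Take $L$ large and approximate the integral by a Riemann sum with at least $d$ points. This gives a finite family with $\sigma(0)=d$ and with $\kappa(0)$ above any prescribed number less than $d(d+1)/2$.

The losses in this family are strongly convex, and their gradients at $0$ positively span $\mathbb R^d$. So the family is regular near $0$. Take $\mathcal U$ to be a small ball about $0$ and apply Lemma 2 and Theorem 2. □

## 8 Conclusion

For regular losses, an adversary's first-order advantage over an i.i.d. source comes from choosing the order in which information arrives. In standard regression this advantage is worth nothing with one output, and at most a factor of $m$ with $m$ outputs. The factor $m$ cannot be improved. Restarting MAP is asymptotically optimal against both kinds of opponent without being told which one it faces.

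For fixed $d\ge3$, the bounds of Theorem 5 differ by a factor of less than two. We conjecture that $(d+1)/2$ is the true value. We have also left open what happens at boundary comparison vectors, for nonsmooth losses, and for regression inputs that are not closed under scaling.
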